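\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\begin{center}
{\Large\bf Monotonicity of the Mean Length of Equal-Tailed Confidence Intervals for the Natural Parameter of Log-Concave Exponential Families}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.5cm} \centerline{Summary}
Kagan and Malinovsky asked whether the mean length of the equal-tailed confidence interval for the natural parameter of an exponential family decreases with the sample size. We prove that it does whenever the generator has a log-concave density, for all sample sizes, confidence levels and parameter values. More generally, adding any independent observation with the same natural parameter to a log-concave statistic cannot increase the mean length. Without log-concavity the answer is negative: for a suitable mixture of three centered normal distributions, the mean length increases over any prescribed finite range of sample sizes.\\
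\noindent {\it Key words:} Hazard rate; Log-concave density; Natural exponential family; Neyman--Pearson lemma

\section{Introduction and Lemmas}
A procedure that is optimal in a suitable class cannot be harmed by an extra observation, since ignoring the observation is one of its competitors. For other procedures, and for sharper forms of monotonicity, a separate argument is needed. Results of this kind were obtained for Pitman estimators in \cite{Kagan2013b} and for maximum likelihood estimators in \cite{Sellke2025}. \cite{Kagan2013} treated the classical confidence intervals for the gamma, normal, Pareto and uniform distributions, and posed the following problem.

Say that a statistic $Y$ follows a natural exponential family (NEF) with generator $F$ if
\[
P_\theta(Y\in dy)=e^{\theta y-\psi(\theta)}dF(y),\qquad
\theta\in\Theta_Y=\Big\{\theta:\int e^{\theta y}dF(y)<\infty\Big\}.
\]
Fix $0<\alpha<1$ and put $a=\alpha/2$, $b=1-\alpha/2$. If $F$ is continuous and $G_\theta$ is the distribution function of $Y$, then
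\begin{equation}\label{eq:I}
I(Y)=\{\theta\in\Theta_Y:\ a<G_\theta(Y)<b\}
\end{equation}
is the equal-tailed confidence interval for $\theta$ of exact level $1-\alpha$. The sum $T_n$ of a sample $(X_1,\ldots,X_n)$ from a NEF again follows a NEF. The problem is whether the mean length
\[
L_n(\theta)=E_\theta|I(T_n)|
\]
decreases in $n$. To our knowledge this was known only for a few special generators.

We show that the answer is positive for every generator with a log-concave density, with no restriction on $n$, $\alpha$ or $\theta$ (Theorem \ref{th:iid}), and negative for general generators (Theorem \ref{th:counter}). The positive result comes from a comparison of $I(S)$ with $I(S+X)$, where $S$ is log-concave and $X$ is an independent observation from an arbitrary NEF (Theorem \ref{th:main}).

The difficulty is that \eqref{eq:I} is in general biased. The uniformly most accurate unbiased interval is covered by the optimality argument above. Under regularity conditions, however, the two intervals agree at all levels only in the normal family \citep{BarLev2026}. Two earlier results are close to Theorem \ref{th:main}. \cite{Lewis1981} proved that adding an independent variable to a log-concave one cannot decrease any distance between quantiles; this concerns the sample space, whereas our comparison is in the parameter space. \cite{Kivaranovic2020} treated a normal $S$ and a truncated normal $X$, and in that case proved the stronger fact that the interval is shorter in every sample.

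Replacing the generator by the true distribution shifts the parameter and preserves log-concavity, so in all proofs the true value is $0$. Put $A_Y(\theta)=P_0(\theta\in I(Y))$, which vanishes off $\Theta_Y$. Fubini's theorem gives the identity of \cite{Ghosh1961} and \cite{Pratt1961}: for every interval $D$,
\begin{equation}\label{eq:pratt}
E_0|I(Y)\cap D|=\int_D A_Y(\theta)\,d\theta .
\end{equation}
Let $q^Y_p(\theta)$ be the quantile of order $p$ of $Y$ under $P_\theta$.

\begin{lem}\label{lem:A}
Let $Y$ follow a NEF with a continuous generator, let $0,\theta\in\Theta_Y$, and put $M(\theta)=E_0e^{\theta Y}$. Then
\begin{equation}\label{eq:A}
A_Y(\theta)=M(\theta)\int_a^b e^{-\theta q_p^Y(\theta)}dp\ \leq\ \frac{M(\theta/2)^2}{a^2M(\theta)},
\end{equation}
and for $\theta>0$,
\begin{equation}\label{eq:tail}
P_0\big(Y>q_b^Y(\theta)\big)\leq \frac{a}{b-a}\,A_Y(\theta).
\end{equation}
\end{lem}
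\begin{proof}
By symmetry let $\theta\geq0$. The function $\ell(p)=M(\theta)e^{-\theta q^Y_p(\theta)}$ is the likelihood ratio $dP_0/dP_\theta$ at the quantile of order $p$, and it is nonincreasing. Hence $A_Y(\theta)=\int_a^b\ell$, while the left side of \eqref{eq:tail} is $\int_b^1\ell$. This proves \eqref{eq:tail}. Finally, $A_Y(\theta)\leq\ell(a)$ and $a\sqrt{\ell(a)}\leq\int_0^1\sqrt{\ell}=M(\theta/2)/\sqrt{M(\theta)}$.
\end{proof}

For $\theta>0$ one has $A_Y(\theta)=P_0(Y>q_a^Y(\theta))-P_0(Y>q_b^Y(\theta))$. An extra observation lowers both terms. The change in the first is a gain and the change in the second is a loss, and at a given $\theta$ the loss may be the larger. We shall pay for the loss at $\theta$ with the gain at another point $\phi(\theta)>\theta$, which does not depend on the distribution of the extra observation. The next three lemmas construct this point and prove the inequality it satisfies.

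For the rest of the section, $S$ has under $P_0$ a log-concave density $f$, positive on an open interval $J$ and zero off it. Log-concavity implies that
\begin{equation}\label{eq:lc}
f(s-\delta)/f(s)\ \text{ is nondecreasing in } s\in J\ \text{ for every }\delta>0.
\end{equation}
An integrable log-concave function is bounded and has exponentially decaying tails (see \cite{Saumard2014} for a survey), so the interval $\Theta=\Theta_S$ is open. Let $f_\theta$, $F_\theta$ and $q_p(\theta)$ be the density, distribution function and quantiles of $S$ under $P_\theta$. Put $\bar F_\theta=1-F_\theta$ and, for $x\in J$,
\[
h(x,\theta)=\frac{f_\theta(x)}{\bar F_\theta(x)},\qquad
\widetilde h(x,\theta)=\frac{f_\theta(x)}{F_\theta(x)}.
\]
The following lemma rests on classical inequalities of reliability theory \citep{Barlow1975}.

\begin{lem}\label{lem:h}
Let $x\in J$ and $\theta,\phi\in\Theta$.
\begin{enumerate}
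\item[(i)] $h(x,\theta)$ is nondecreasing in $x$, and strictly decreasing and convex in $\theta$. The function $\log\bar F_\theta(x)$ is increasing and concave in $\theta$.
\item[(ii)] If $\theta<\phi$, then $h(x,\theta)-h(x,\phi)\leq\phi-\theta$ and $\widetilde h(x,\phi)-\widetilde h(x,\theta)\leq\phi-\theta$.
\item[(iii)] If $\phi>0$ and $y\geq0$, then
\[
\big(h(x,0)-h(x,\phi)\big)\int_0^y\frac{f(x+s)}{f(x)}\,ds\leq 1-e^{-\phi y}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
The monotonicity of $h$ in both arguments is seen from
\begin{equation}\label{eq:mills}
\frac1{h(x,\theta)}=\int_0^\infty e^{\theta s}\,\frac{f(x+s)}{f(x)}\,ds .
\end{equation}
Let $Z$ be distributed as $S-x$ given $S>x$, and write $h=h(x,\theta)$. As the hazard rate is nondecreasing, for $y,y'\geq0$,
\begin{equation}\label{eq:nbu}
P_\theta(Z>y)\leq e^{-hy},\qquad P_\theta(Z>y+y')\leq P_\theta(Z>y)P_\theta(Z>y').
\end{equation}
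Integration gives $hE_\theta Z\leq1$ and $E_\theta Z^2\leq2(E_\theta Z)^2$. Therefore, by \eqref{eq:mills},
\[
\partial_\theta h=-hE_\theta Z\geq-1,\qquad
\partial^2_\theta h=h\big(2(E_\theta Z)^2-E_\theta Z^2\big)\geq0 .
\]
Since $\log\bar F_\theta(x)=-\int_{\inf J}^xh(s,\theta)\,ds$, this proves (i) and the first half of (ii). The second half is the first applied to $-S$.

For (iii), put $m=E_0e^{\phi Z}=h(x,0)/h(x,\phi)$ and $c=P_0(Z\leq y)$. The second inequality in \eqref{eq:nbu} gives $m\leq e^{\phi y}\big(c+(1-c)m\big)$. This is the same as $(1-1/m)\,c\leq1-e^{-\phi y}$, which is (iii).
\end{proof}

\begin{lem}\label{lem:phi}
For $\theta\in\Theta$, $\theta>0$, put $x_2=q_b(\theta)$. There is a unique $\phi=\phi(\theta)>\theta$ in $\Theta$ such that
\begin{equation}\label{eq:phi}
\bar F_\phi(x_2)=b\,e^{-z},\qquad\text{where}\quad z=1-\theta/\phi .
\end{equation}
Put
\[
x_1=q_a(\phi),\qquad \delta=x_2-x_1,\qquad B=\frac1{h(x_2,\phi)},\qquad C=\frac{h(x_2,\theta)}{h(x_2,\phi)} .
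\]
Then $\phi(\cdot)$ is continuously differentiable,
\begin{equation}\label{eq:three}
\phi'(\theta)>1/C,\qquad \delta\geq zB>0,\qquad 1<C\leq1+\phi\delta,
\end{equation}
and
\begin{equation}\label{eq:R}
R:=e^{\phi\delta}\,\frac{F_\phi(x_1)}{F_\phi(x_2)}\ \geq\ e^{\theta\delta-z}.
\end{equation}
\end{lem}
\begin{proof}
Let $\phi$ run from $\theta$ to $\sup\Theta$. Since $\Theta$ is open, $\int_0^\infty e^{\phi s}f(x_2+s)\,ds\to\infty$, while $\int_0^\infty e^{-\phi s}f(x_2-s)\,ds\leq1$. Thus $\bar F_\phi(x_2)$ increases from $a$ to $1$, whereas $be^{-z}$ decreases from $b>a$. So \eqref{eq:phi} has exactly one root. By the implicit function theorem, $x_2$ and $\phi$ are continuously differentiable in $\theta$.

Put $k(t)=\partial_t\log\bar F_t(x_2)$. By Lemma \ref{lem:h}(i), $k(\theta)\geq k(\phi)\geq0$ and $C>1$. Differentiating $\bar F_\theta(x_2)=a$ gives $x_2'=k(\theta)/h(x_2,\theta)$. Differentiating the logarithm of \eqref{eq:phi} then gives
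\[
\Big(k(\phi)+\frac{\theta}{\phi^2}\Big)\phi'=\frac{k(\theta)}{C}+\frac1\phi>\frac1C\Big(k(\phi)+\frac{\theta}{\phi^2}\Big),
\]
so $\phi'>1/C$. Since $\bar F_\phi(x_1)=b$, one has $x_1<x_2$ and $z=\int_{x_1}^{x_2}h(s,\phi)\,ds\leq\delta/B$. By Lemma \ref{lem:h}(ii),
\[
C\leq1+(\phi-\theta)B=1+z\phi B\leq1+\phi\delta .
\]

To prove \eqref{eq:R}, put $u=\bar F_\phi(x_2)$ and $v=1-u$. Integrating the two inequalities of Lemma \ref{lem:h}(ii) over $(x_1,x_2)$ gives
\[
\frac{\bar F_\theta(x_1)}{a}\leq e^{(\phi-\theta)\delta}\,\frac bu,\qquad
\frac{F_\theta(x_1)}{b}\leq e^{(\phi-\theta)\delta}\,\frac av .
\]
As $\bar F_\theta(x_1)+F_\theta(x_1)=1$, it follows that $e^{(\phi-\theta)\delta}\geq uv/(ab)$. Hence $R=e^{\phi\delta}a/v\geq e^{\theta\delta}u/b=e^{\theta\delta-z}$.
\end{proof}

For $x\in J$, $\theta>0$ and real $\eta$, define the oriented integral
\[
K_\eta(x,\theta)=\int_{x-\eta}^{x}\big(e^{\theta(s-x+\eta)}-1\big)f(s)\,ds .
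\]
It is positive for $\eta\neq0$ and tends to $\bar F_0(x)$ as $\eta\to-\infty$. The next lemma is the main step of the paper.

\begin{lem}\label{lem:K}
In the notation of Lemma \ref{lem:phi}, for every real $\eta$,
\[
K_\eta(x_1,\phi)\geq C\,K_\eta(x_2,\theta).
\]
\end{lem}
\begin{proof}
Translate the variable so that $x_2=0$ and $x_1=-\delta$. Multiply $f$ by a constant so that $f(0)=1$; this changes neither the family nor the assertion.

Let $\mu$ be the probability measure on $(0,\infty)$ with density proportional to $e^{-\phi y}f(-y)$. By \eqref{eq:lc}, the ratio $\varrho(y)=f(-\delta-y)/f(-y)$ is nonincreasing on $\{y\geq0:f(-y)>0\}$, and its $\mu$-mean is $R$. In particular,
\begin{equation}\label{eq:chord}
f(-\delta)=\varrho(0)\geq R\geq e^{\theta\delta-z}.
\end{equation}

{\it The case $\eta>0$.} The function $\omega(y)=(e^{\phi\eta}-e^{\phi y})^+$ is also nonincreasing, and
\[
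K_\eta(x,\phi)=\int_0^\infty\omega(y)e^{-\phi y}f(x-y)\,dy .
\]
Chebyshev's inequality $\int\omega\varrho\,d\mu\geq\int\omega\,d\mu\int\varrho\,d\mu$ gives $K_\eta(x_1,\phi)\geq R\,K_\eta(x_2,\phi)$. Also, $e^{\phi y}-1\geq(\phi/\theta)(e^{\theta y}-1)$ for $y\geq0$. Hence, by \eqref{eq:R} and \eqref{eq:three},
\[
\frac{K_\eta(x_1,\phi)}{K_\eta(x_2,\theta)}\geq\frac\phi\theta\,e^{\theta\delta-z}
\geq\frac\phi\theta\,(1-z+\theta\delta)=1+\phi\delta\geq C .
\]

{\it The case $\eta<0$.} For $y\geq0$ put
\[
W_1(y)=\int_{-\delta}^{y-\delta}f,\qquad W_2(y)=\int_0^yf,
\]
\[
\Psi(y)=f(y-\delta)-(1-z)f(y)+\theta\big(W_1(y)-W_2(y)\big).
\]
We first show that
\begin{equation}\label{eq:Psi}
\Psi(y)\geq z\theta B\qquad\text{for all } y\geq0 .
\end{equation}
Put $\nu=z/\delta-\theta$. The log-concave function $e^{-\nu s}f(s)$ equals $1$ at $0$ and, by \eqref{eq:chord}, is at least $1$ at $-\delta$. So it is at least $1$ on $[-\delta,0]$ and nonincreasing on $[0,\infty)$. Let $g(s)=e^{\nu s}$ on $[-\delta,0]$ and $g=f$ on $[0,\infty)$. Then $g\leq f$, and $e^{-\nu s}g(s)$ is nonincreasing on $[-\delta,\infty)$. Consequently
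\begin{equation}\label{eq:Gamma}
\Gamma(y):=g(y-\delta)-(1-z)g(y)-\theta\int_{y-\delta}^yg\ \geq\ \kappa\,g(y-\delta),
\end{equation}
with equality at $y=0$, where
\[
\kappa=1-(1-z)e^{\nu\delta}-\theta\int_0^\delta e^{\nu s}ds=\frac z\delta\int_0^\delta\big(e^{\nu\delta}-e^{\nu s}\big)ds
\]
has the sign of $\nu$. Replacing $f$ by $g$ can only decrease $\Psi$, so $\Psi(y)\geq\Gamma(y)+\theta\int_{-\delta}^0g$.

If $\nu\leq0$, then $\kappa\leq0$ and $g$ is nonincreasing. If $\nu>0$ and $y\leq\delta$, then $\kappa>0$ and $g(y-\delta)\geq g(-\delta)$. In both cases \eqref{eq:Gamma} gives $\Gamma(y)\geq\Gamma(0)$, and therefore
\[
\Psi(y)\geq\Gamma(0)+\theta\int_{-\delta}^0g=e^{\theta\delta-z}-(1-z)\geq\theta\delta\geq z\theta B .
\]
If $\nu>0$ and $y>\delta$, then $\Psi(y)=\Gamma(y)+\theta\int_{-\delta}^0f$ and $\Gamma(y)\geq0$. Since $\int_0^\infty e^{\phi s}f(s)\,ds=B$,
\[
\Psi(y)\geq\theta\int_{-\delta}^0e^{\phi s}f(s)\,ds
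=\theta B\,\frac{\bar F_\phi(x_1)-\bar F_\phi(x_2)}{\bar F_\phi(x_2)}=\theta B(e^z-1)\geq z\theta B .
\]
This proves \eqref{eq:Psi}.

Now let $e_t(y)=te^{-ty}$ and let $*$ denote convolution on $[0,\infty)$. Then
\[
K_\eta(x_1,\phi)=(e_\phi*W_1)(-\eta),\qquad K_\eta(x_2,\theta)=(e_\theta*W_2)(-\eta),
\]
and a direct computation gives $e_\theta=(1-z)e_\phi+z\,e_\phi*e_\theta$. The function $Q=W_1-(1-z)W_2$ is absolutely continuous, $Q(0)=0$, and almost everywhere
\[
Q'+\theta Q=\Psi+z\theta W_2\geq z\theta(B+W_2).
\]
Thus $W_1\geq(1-z)W_2+z\,e_\theta*(B+W_2)$. Convolving with $e_\phi$, we get
\[
e_\phi*W_1\geq e_\theta*\big(W_2+zB\,e_\phi*1\big).
\]
It remains to check that $zB\,e_\phi*1\geq(C-1)W_2$. Since $\theta=(1-z)\phi$, convexity of $h(x_2,\cdot)$ gives
\[
C-1=B\big(h(x_2,\theta)-h(x_2,\phi)\big)\leq zB\big(h(x_2,0)-h(x_2,\phi)\big).
\]
By Lemma \ref{lem:h}(iii), $(C-1)W_2(y)\leq zB(1-e^{-\phi y})=zB\,(e_\phi*1)(y)$, as required.
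\end{proof}

\section{Mean Length of Equal-Tailed Intervals}
\subsection{Adding an Independent Observation}
Let $S$ and $X$ be independent and follow NEFs with the same natural parameter and possibly different generators. The sufficient statistic $T=S+X$ follows a NEF with $\Theta_T=\Theta_S\cap\Theta_X$. As in \eqref{eq:I}, the interval $I(S)$ is formed in $\Theta_S$ and $I(T)$ in $\Theta_T$. The generator of $X$ need not be continuous.

\begin{thm}\label{th:main}
Suppose that $S$ has a log-concave density and $X$ is nondegenerate. Then for all $0<\alpha<1$ and $\theta_0\in\Theta_T$,
\[
E_{\theta_0}|I(S+X)|\leq E_{\theta_0}|I(S)|,
\]
and the inequality is strict if the right side is finite. Moreover,
\begin{equation}\label{eq:half}
E_{\theta_0}|I(S+X)\cap D|\leq E_{\theta_0}|I(S)\cap D|
\end{equation}
for every open half-line $D$ that does not contain $\theta_0$.
\end{thm}
\begin{proof}
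Take $\theta_0=0$. Changing the signs of $S$ and $X$ if necessary, take $D=(r,\infty)$ with $r\geq0$. For positive $\theta\in\Theta=\Theta_S$ and $p\in\{a,b\}$ put
\[
\Delta_p(\theta)=P_0\big(S>q_p(\theta)\big)-P_0\big(T>q_p^T(\theta)\big),
\]
where the last term is read as $0$ if $\theta\notin\Theta_T$. Then
\begin{equation}\label{eq:balance}
A_T(\theta)+\Delta_a(\theta)=A_S(\theta)+\Delta_b(\theta).
\end{equation}

We first express $\Delta_p$ through $K$ by the argument of the Neyman--Pearson lemma. Let $\theta\in\Theta_T$, $x=q_p(\theta)$ and $y=q_p^T(\theta)$. The events $\{S>x\}$ and $\{T>y\}$ have the same $P_\theta$-probability, so $E_0\big[e^{\theta T}(\ind_{S>x}-\ind_{T>y})\big]=0$. Hence for every real $w$,
\begin{align*}
\Delta_p(\theta)&=E_0\big[(1-e^{\theta(T-w)})(\ind_{S>x}-\ind_{T>y})\big]\\
&\leq E_0\big[(1-e^{\theta(T-w)})(\ind_{S>x}-\ind_{T>w})\big],
\end{align*}
because $(1-e^{\theta(T-w)})(\ind_{T>y}-\ind_{T>w})\geq0$. Equality holds at $w=y$. Conditionally on $X$, the last expectation equals $K_{X+x-w}(x,\theta)$. Thus
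\begin{equation}\label{eq:var}
\Delta_p(\theta)=\min_{d\in\mathbb R}E_0K_{X-d}\big(q_p(\theta),\theta\big),\qquad \theta\in\Theta_T,\ \theta>0 .
\end{equation}
As $X$ is nondegenerate, $\Delta_p(\theta)>0$. For $\theta\notin\Theta_T$ positivity holds by definition.

Let $\phi=\phi(\theta)$ and $C$ be as in Lemma \ref{lem:phi}. We claim that
\[
\Delta_a(\phi)\geq C\Delta_b(\theta).
\]
If $\phi\in\Theta_T$, then also $\theta\in\Theta_T$, and the claim follows from \eqref{eq:var} and Lemma \ref{lem:K}. If $\phi\notin\Theta_T$, letting $\eta\to-\infty$ in Lemma \ref{lem:K} gives
$\Delta_a(\phi)=\bar F_0(x_1)\geq C\bar F_0(x_2)\geq C\Delta_b(\theta)$.
Since $\phi'>1/C$, we obtain
\begin{equation}\label{eq:pay}
\Delta_b(\theta)<\phi'(\theta)\,\Delta_a(\phi(\theta)),\qquad\theta\in\Theta,\ \theta>0 .
\end{equation}

In proving \eqref{eq:half} we may assume that $D\cap\Theta$ is nonempty and $\int_DA_S<\infty$. Then $\int_{D\cap\Theta}\Delta_b<\infty$ by \eqref{eq:tail}. The increasing function $\phi$ maps $D\cap\Theta$ into itself, so \eqref{eq:pay} and a change of variable give
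\[
\int_{D\cap\Theta}\Delta_b(\theta)\,d\theta<\int_{D\cap\Theta}\Delta_a(\theta)\,d\theta .
\]
By \eqref{eq:balance} and \eqref{eq:pratt}, inequality \eqref{eq:half} holds and is strict. Since $\Theta$ is open, it meets both $(0,\infty)$ and $(-\infty,0)$. Adding the inequalities for these two half-lines proves the first assertion.
\end{proof}

\subsection{Samples from a Log-Concave Family}
\begin{thm}\label{th:iid}
Let the generator of a NEF have a log-concave density. Then for all $0<\alpha<1$ and all $\theta$ in the natural parameter space,
\[
L_1(\theta)>L_2(\theta)>L_3(\theta)>\cdots,
\]
where only $L_1(\theta)$ can be infinite.
\end{thm}
\begin{proof}
A convolution of log-concave densities is log-concave \citep{Ibragimov1956}. So Theorem \ref{th:main} applies to $S=T_n$ and $X=X_{n+1}$, and it remains to prove that $L_n(0)<\infty$ for $n\geq2$.

Let $f_\theta$ be the density of $X_1$ and put $\rho(\theta)=\int\sqrt{f_0f_\theta}$. By \eqref{eq:A}, $A_{T_n}(\theta)\leq a^{-2}\rho(\theta)^{2n}$. For $|\theta|\geq2$ in the parameter space, write $f_\theta(x)=e^{\theta(x-x_0)}f_0(x)$. Off the interval $|x-x_0|\leq|\theta|^{-1}\log|\theta|$ one has $\sqrt{f_0f_\theta}\leq|\theta|^{-1/2}(f_0+f_\theta)$. Using the Cauchy--Schwarz inequality on that interval, we get
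\[
\rho(\theta)\leq\frac{2+\sqrt{2\,(\sup f_0)\log|\theta|}}{\sqrt{|\theta|}} .
\]
Thus $A_{T_n}(\theta)=O\big((\log|\theta|/|\theta|)^n\big)$ as $|\theta|\to\infty$. As also $A_{T_n}\leq1$, it is integrable for $n\geq2$.
\end{proof}

The exception for $n=1$ is needed. For the exponential distribution, $|I(X_1)|$ is a constant multiple of $1/X_1$ and has infinite mean.

\subsection{A Counterexample without Log-Concavity}
Smoothness, symmetry, unimodality and light tails, even taken together, cannot replace log-concavity in Theorem \ref{th:iid}.

\begin{thm}\label{th:counter}
For every $0<\alpha<1$ and $N\geq2$ there is a mixture of three centered normal distributions whose NEF has natural parameter space $\mathbb R$ and satisfies
\[
L_1(0)<L_2(0)<\cdots<L_N(0)<\infty .
\]
\end{thm}
\begin{proof}
Fix $0<\varepsilon<a/(N\sqrt e)$. For $0<\sigma\leq1\leq\tau$ let the generator be the probability distribution proportional to
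\[
(1-\varepsilon)\,\mathcal N(0,\sigma^2)+\varepsilon\,\mathcal N(0,1)+e^{-\tau/2}\,\mathcal N(0,\tau).
\]
Denote the normalized weights by $w_i$ and the variances by $v_i$. Under $P_\theta$ the $i$th component becomes $\mathcal N(v_i\theta,v_i)$, with weight proportional to $w_ie^{v_i\theta^2/2}$. For $M(\theta)=\sum w_ie^{v_i\theta^2/2}$, the Cauchy--Schwarz inequality gives $M(\theta/2)^2\leq M(\theta)\sum w_ie^{-v_i\theta^2/4}$. So by \eqref{eq:A},
\begin{equation}\label{eq:dom}
A_{T_n}(\theta)\leq a^{-2}e^{-n\sigma^2\theta^2/4}
\end{equation}
uniformly in $\tau$. In particular, every $L_n(0)$ is finite.

First let $\tau\to\infty$. If $|\theta|>1$, the $P_\theta$-weight of the third component tends to $1$. Both quantiles of $T_n$ then tend to the same infinite limit, while the distributions of $T_n$ under $P_0$ are tight. Hence $A_{T_n}(\theta)\to0$. If $|\theta|<1$, the weight of the third component tends to $0$ under both $P_0$ and $P_\theta$. The quantiles converge, and $A_{T_n}(\theta)$ tends to its value $A_n^\sigma(\theta)$ for the mixture of the first two components. By \eqref{eq:dom} and dominated convergence,
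\[
\lim_{\tau\to\infty}L_n(0)=\int_{-1}^1A_n^\sigma(\theta)\,d\theta .
\]

Now let $\sigma\to0$ in the two-component mixture, with $|\theta|<1$ and $n\leq N$. The $P_\theta$-weight of the second component is at most $\varepsilon\sqrt e$. So with probability at least $1-N\varepsilon\sqrt e>b$, all $n$ observations come from $\mathcal N(\sigma^2\theta,\sigma^2)$. The quantiles of $T_n$ of orders $p\in[a,b]$ therefore tend to $0$ uniformly in $p$. By the identity in \eqref{eq:A} and bounded convergence,
\[
\lim_{\sigma\to0}\ \lim_{\tau\to\infty}L_n(0)=(1-\alpha)\int_{-1}^1\big(1-\varepsilon+\varepsilon e^{\theta^2/2}\big)^n\,d\theta,\qquad n\leq N .
\]
The right side is strictly increasing in $n$. It suffices to take $\sigma$ small and then $\tau$ large.
\end{proof}

The increase is limited in size. For any continuous generator, $m>n$ and $\theta>0$, the Neyman--Pearson lemma and \eqref{eq:tail} give
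\[
A_{T_m}(\theta)\leq P_0\big(T_m>q_a^{T_m}(\theta)\big)\leq P_0\big(T_n>q_a^{T_n}(\theta)\big)\leq\frac{b}{b-a}\,A_{T_n}(\theta).
\]
The same bound holds for $\theta<0$, so $L_m\leq\frac{1-\alpha/2}{1-\alpha}L_n$. Theorem \ref{th:counter} shows that this factor cannot be replaced by $1$ at any level.

\subsection{Miscellaneous Results}
We close the section with two groups of applications.\\[2mm]
{\it Example $1$}. Theorem \ref{th:iid} covers the NEFs generated by the Laplace, logistic, hyperbolic secant and uniform distributions, and by a normal distribution truncated to an interval. No formula for the quantiles of $T_n$ is required.

Theorem \ref{th:main} also settles the rate $\lambda$ of a gamma distribution with any known shape $k>0$. If $nk\leq1$, then $L_n=\infty$. If $nk>1$, then $T_n$ is log-concave and
\[
L_n=\lambda\,\frac{\gamma_{nk;\,1-\alpha/2}-\gamma_{nk;\,\alpha/2}}{nk-1}<\infty,
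\]
where $\gamma_{s;\,p}$ is the quantile of order $p$ of the gamma distribution with shape $s$ and unit scale. Hence $L_{n+1}<L_n$ for every $\alpha$ whenever $nk>1$. After taking logarithms of the observations, the Pareto example of \cite{Kagan2013} is the case $k=1$. Their argument uses a quantile inequality established for $\alpha$ below a critical value. \hfill$\square$\\[2mm]
{\it Example $2$}. Let $(X_1,\ldots,X_{m+n})$ be a sample from a NEF with a log-concave density. Suppose that an interval is reported only on an event $\mathcal E$ of positive probability determined by $X_1,\ldots,X_m$. Sample splitting bases the interval on $S=X_{m+1}+\cdots+X_{m+n}$, and its mean length is $L_n$. Data carving \citep{Fithian2014} uses instead the conditional distribution of $T_{m+n}$ given $\mathcal E$.

Given $\mathcal E$, the sum $T_m$ follows a nondegenerate NEF, in general not log-concave, and is independent of $S$. By Theorems \ref{th:main} and \ref{th:iid}, for $n\geq2$ the equal-tailed carving interval has conditional mean length strictly less than $L_n<\infty$. This holds for every such $\mathcal E$, every level and every $\theta$. Thus the advantage of carving over splitting, proved in \cite{Kivaranovic2020} sample by sample for normal data, persists on average in all these families. \hfill$\square$

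\section{An Open Problem}
Let $(X_i,Y_i)$, $i=1,\ldots,n$, be a sample from the two-parameter family
\[
e^{\theta x+\xi y-\psi(\theta,\xi)}f(x,y),
\]
where $f$ is a log-concave density on the plane and $\xi$ is a nuisance parameter. Given $\sum Y_i$, the sum $\sum X_i$ follows a log-concave NEF with parameter $\theta$, and \eqref{eq:I} yields the usual exact conditional interval. Does its mean length decrease in $n$? Theorem \ref{th:main} does not decide this, because the conditioning statistic changes when an observation is added.

\end{document}
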